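# A Fixed-Parameter (1+2/e+ε)-Approximation for Adding r Plants to Any Number of Existing Centres, with Metric Costs and a (1+ε) Overrun of the Investment Fund

Claude

*Autonomous unpublished manuscript*

*This paper gives an algorithm that chooses at most r new plants alongside arbitrarily many existing centres of limited capacity. For metric unit costs it respects every capacity, spends at most 1+ε times the fund, and costs at most 1+2/e+ε times the optimum. Its time is a function of r and ε multiplied by a polynomial in the input length and the total demand. Under Gap-ETH, the constant 1+2/e cannot be lowered within such time.*

An industrial branch is seldom planned from nothing. It already has many centres, and its investment fund pays for expanding some of them and for building a few new objectives.

Altăr [2] wrote this decision as a transportation problem with an investment constraint. He showed how to solve it once the new objectives are chosen, and made the choice by examining all $\binom pr$ sets of r designs out of p.

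The question taken up here is how much must be lost if that enumeration is avoided. It is natural to let the work grow quickly with r, which is small. It should not grow quickly with the number of designs, users or existing centres.

The existing centres are the main obstacle. A new plant frees capacity at an old one, which takes users from another, and so on. The chains set off by different new plants then interfere with each other. We show that, for metric costs, this does not worsen the attainable factor at all.

The first part states the model and the result. The second gives the algorithm and its proof. The third illustrates the central step on a small example.

## 1. SETTING THE PROBLEM

The following data are given:

- a set $\mathcal A$ of existing centres, each with an integer capacity $u_a$ and a specific investment $q_a\ge0$;
- a set $F$ of designs, each attached to a location point, with an integer capacity $u_f$, a specific investment $q_f\ge0$ and a construction charge $h_f\ge0$;
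- a set $J$ of users with positive integer requirements $b_j$, of total $B$;
- the unit costs $d(p,j)$, the fund $I$ and the number $r$.

As in [2], installed capacity is a centre with $q_a=0$, and each possible expansion is a separate centre. The data are rational, and $N$ is their encoding length. The letter $e$ always denotes Euler's number.

We assume that $d$ is a metric on $\mathcal A\cup F\cup J$, with zero distances allowed. This covers a metric transportation cost plus any nonnegative unit production cost: place each plant at the end of a private road of that length.

One chooses $S\subseteq F$, with $|S|\le r$ and at most one design per point, and deliveries $x_{pj}\ge 0$ for $p\in\mathcal A\cup S$, subject to

$$X_p=\sum_j x_{pj}\le u_p,\qquad \sum_p x_{pj}=b_j, \tag{1.1}$$

$$\sum_{f\in S}h_f+\sum_p q_pX_p\le I, \tag{1.2}$$

$$Z=\sum_{p,j}d(p,j)\,x_{pj}\quad(\min). \tag{1.3}$$

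An array satisfying (1.1) is called a *plan*, and $X_p$ is the *load* of $p$.

**Theorem 1.1.** *There is a deterministic algorithm which, given ε > 0 and a feasible instance with metric costs, finds a cho* $S$ *and a plan with investment at most $(1+\varepsilon)I$ and cost at most $(1+2/e+\varepsilon)$ times the optimum of (1.1)–(1.3). Its time is $g(r,\varepsilon)(N+B)^{O(1)}$, where $g$ is computable and the exponent is an absolute constant. The number of existing centres is unrestricted.*

With no existing centres, no investments and no binding capacities, the model is the r-median problem. Assuming the Gap Exponential Time Hypothesis (Gap-ETH), no algorithm approximates r-median within a constant smaller than $1+2/e$ in time $g(r)N^{O(1)}$ [3]. We therefore obtain:

**Corollary 1.1.** *Consider adding r capacitated plants to arbitrarily many existing capacitated centres, with metric costs, unit requirements and no fund constraint. Under Gap-ETH, the infimum of the factors attainable in time $g(r)N^{O(1)}$ is exactly $1+2/e$.*

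For r-median without capacities, the factor $1+2/e+\varepsilon$ was reached in fixed-parameter time in [3], and a recent preprint [12] reaches it in polynomial time. Inamdar [9] adds matroid and knapsack constraints on the sites.

With capacities but without existing centres, the fixed-parameter factors $7+\varepsilon$ [1] and $3+\varepsilon$ [4] are known, the latter also for general norms [5]. In these algorithms the parameter counts every plant in the solution, which here would be $r+|\mathcal A|$. The purpose of Theorem 1.1 is to reach the best factor with the parameter $r$ alone.

Several tools are borrowed:

- Reference points, radii and fictitious plants come from [3]. Colouring the sites and preferring the largest capacity come from [4].
- Drawing reference points from a rough solution is used in [5, 8]. Our rough solution is built by the greedy method of [11].
- Lemma 2.3 is the fair contention resolution of Feige and Vondrák [6].
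- The corrections in Theorem 2.1 follow the weak regularity argument of [7, 13].

The new step is to describe each plant by its whole chain of reassignments and to let different chains withdraw the same old delivery. The excess is then paid for out of the cost that the optimum itself incurs at the existing centres.

The function $g$ is very large, so the result is theoretical. We do not determine whether the overrun of the fund can be removed.

## 2. COMPUTATION ALGORITHM

The algorithm produces a list of choices $S$, including $S=\varnothing$. For each it solves the linear programme (1.1)–(1.3) with the fund enlarged to $(1+O(\varepsilon))I$, and it keeps the cheapest result. It is therefore enough to show that a good plan *exists* for one member of the list.

To *guess* a quantity means to try all its possible values. We analyse the branch on which all guesses are correct; a branch that meets an infeasible programme is abandoned. We take ε sufficiently small, with $1/\varepsilon$ an integer. Constants in $O(\cdot)$ are absolute, and ε is rescaled at the end.

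**Definition 2.1.** A *connecting path*, as in [2], is a sequence $p_0,j_1,p_1,\dots,j_s,p_s$ of plants and users. Sending an amount along it raises each $x_{p_{l-1}j_l}$ and lowers each $x_{p_lj_l}$ by that amount. This loads $p_0$ and unloads $p_s$. It is a *cycle* if $p_0=p_s$.

We use two standard facts about network flows.

**(F1)** For two plans, $x'-x$ is a sum of simple paths and cycles, each of which changes every entry and every load only in the direction from $x$ to $x'$. Applying any subfamily to $x$ gives a plan whose entries and loads lie between those of $x$ and $x'$.

**(F2)** With unit requirements, a plan is a convex combination of integral plans whose loads are its own loads rounded up or down.

### Preparation

Fix the designs of an optimum. The polytope (1.1) is integral, so with the additional constraint (1.2) some optimum has the form $(1-\lambda)x'+\lambda x''$, where $x',x''$ are integral and $0\le\lambda\le1/2$. Round λ down to a multiple of $\varepsilon/2$. Cost and investment grow by a factor of at most $1+\varepsilon$.

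Take $\varepsilon/2$ as the new unit of product, and split the users into $n=2B/\varepsilon$ users of requirement one. We now have an integral *reference plan* $x^*$.

Scale investments so that $I=1$. If $I=0$, first delete everything that needs investment and put $I=1$. Guess the cost of $x^*$ within a factor of two, and scale distances so that it lies in $[1/2,1]$. If that cost is zero, scale the smallest positive distance to 1 instead.

We shall find a plan with investment at most $1+O(\varepsilon)$ and cost at most $(1+2/e)Z(x^*)+O(\varepsilon)$.

### Locating the new objectives

**Lemma 2.1.** *In polynomial time one can find a set $H$ of $O(r\varepsilon^{-1}\log(n|F|))$ points with the following property. The plan $x^*$ can be changed into an integral plan with the same designs, at most $2\varepsilon$ more cost and at most ε more investment, such that each of its designs $o$ satisfies*

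$$X^*_o\,d(o,H)\le\sum_j d(o,j)\,x^*_{oj}+\varepsilon/r. \tag{2.1}$$

*Proof.* For $A\subseteq F$ consider an auxiliary transportation problem. Existing centres keep their capacities and charge $d(a,j)+q_a$. One further plant has unlimited capacity and charges $\min\{1,d(j,A)\}$. Let $\Gamma(A)$ be the optimum, so that $\Gamma(\varnothing)\le n$.

With these charges at existing centres and the charge $d(o,j)$ at its designs, $x^*$ has value at most 3. Apply (F1) to the change from an optimum for $A$ to $x^*$. Cycles, and paths that do not start at a design of $x^*$, have nonnegative cost by optimality. Hence the paths from some single design save at least $(\Gamma(A)-3)/r$.

Adding the best design $\lceil r\ln n\rceil$ times therefore gives a nonempty $A$ with $\Gamma(A)\le4$. Let $x^A$ be an integral optimum for $A$, and let $\nu(j)$ be the charge of user $j$ in it.

There are at most $n|F|$ nonempty balls $\{j:d(f,j)\le t\}$. Consider those of ν-weight above $\varepsilon/r$. In any family of them, some user belongs to a fraction at least $\varepsilon/(4r)$. Choosing such users repeatedly, we meet all these balls with $O(r\varepsilon^{-1}\log(n|F|))$ users. Let $H$ consist of these users and of $A$.

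For each design $o$ of $x^*$ put $U_o=\{j:d(o,j)<d(o,H)\}$. This ball contains no point of $H$, so $\nu(U_o)\le\varepsilon/r$.

Suppose that $o$ serves some $j\in U_o$ which $x^A$ assigns to an existing centre $a$.

- If the load of $a$ is smaller than in $x^A$, move $j$ to $a$.
- Otherwise $a$ serves some $j'$ that it does not serve in $x^A$. Give $j$ to $a$ and $j'$ to $o$.

By the triangle inequality the cost rises by at most $2d(a,j)$. The investment rises by at most $q_a$. User $j$ now agrees with $x^A$ and is never moved again. Repeating the operation therefore terminates within the stated totals.

At the end, any $j\in U_o$ served by $o$ is assigned to the auxiliary plant in $x^A$. Since $\nu(j)<1$, we have $\nu(j)=d(j,A)\ge d(o,H)-d(o,j)$. Summing over the users of $o$ gives (2.1). ∎

From now on $x^*$ is the changed plan. Let $o_1,\dots,o_k$ be its designs of positive load, and $X_i^*$ their loads. We may assume $k\ge1$. Write its cost as $Z^*=Z^*_{\rm old}+Z^*_{\rm new}$, separating deliveries from existing centres and from designs.

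By [10], one can construct $2^{O(r)}\log(2|F|)$ colourings of the location points with $r$ colours, such that any set of at most $r$ points receives distinct colours in one of them. Guess such a colouring for the points of $o_1,\dots,o_k$, together with their colours.

Guess a point $\ell_i\in H$ nearest to $o_i$. Guess also the numbers $R_i,q_i,h_i$ obtained by rounding $d(o_i,\ell_i),q_{o_i},h_{o_i}$ up to the grid $\{(1+\varepsilon)^s\varepsilon/n:s=0,1,\dots\}$. The unrounded numbers are at most 2, so each guess has $O(\varepsilon^{-1}\log n)$ values.

**Definition 2.2.** The *pool* $F_i$ consists of the designs $f$ with the colour of $o_i$ that satisfy $d(f,\ell_i)\le R_i$, $q_f\le q_i$ and $h_f\le h_i$. The *provisional plant* $i$ has unlimited capacity, specific investment $q_i$ and costs $d(i,j)=R_i+d(\ell_i,j)$. A *provisional plan* uses only existing centres and provisional plants.

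We have $o_i\in F_i$. Any $f\in F_i$ is at least as cheap as the provisional plant $i$, both in cost and in investment.

For a provisional plan write $Z(x)$ for its cost, $Z_{\rm old}(x)$ for the part due to existing centres, and $Q(x)=\sum_pq_pX_p$. Let $\hat x$ be $x^*$ with each $o_i$ replaced by $i$. Since $d(i,j)\le d(o_i,j)+2R_i$, relation (2.1) and the choice of grid give

$$Z(\hat x)\le Z^*_{\rm old}+3Z^*_{\rm new}+O(\varepsilon),\qquad \sum_i h_i+Q(\hat x)\le1+O(\varepsilon). \tag{2.2}$$

In particular, $Z(\hat x)+Q(\hat x)\le5-\varepsilon$.

### Estimating the loads

The loads $X_i^*$ cannot be guessed exactly. Even a small relative error in them might force an expensive delivery to a distant region. We guess instead by how much they exceed what is unavoidable.

For nonempty $T\subseteq\{1,\dots,k\}$ write $X(T)=\sum_{i\in T}X_i$. Let $D_T$ be the minimum of $X(T)$ over provisional plans with $Z+Q\le5$, rounded up to an integer. Then $X^*(T)-D_T$ is an integer between 0 and $n$. Put $\eta=\varepsilon/k$, and guess numbers $E_T$ such that

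$$X^*(T)\le E_T\le D_T+(1+\eta)\bigl(X^*(T)-D_T\bigr). \tag{2.3}$$

Each guess has $O(\eta^{-1}\log n)$ values.

**Lemma 2.2.** *If $X(T)\le E_T$ for all $T$, there is a provisional plan $x'$ with $Z(x')+Q(x')\le5k$ and $(1-\eta)X_i+\eta X'_i\le X_i^*$ for all $i$.*

*Proof.* Put $Y=(X^*-(1-\eta)X)/\eta$. By (2.3), $Y(T)\ge D_T$ for all $T$.

Take a chain $T_1\supset\dots\supset T_k$, and let $x^{(l)}$ attain the minimum defining $D_{T_l}$. Start from $x^{(1)}$. At stage $l\ge2$, decompose the change from the current plan to $x^{(l)}$ by (F1). Apply the paths that start outside $T_l$ and end in $T_l$.

After this stage the load of $T_l$ is at most $D_{T_l}$, and no superset of $T_l$ has gained load. Each entry has risen by at most the corresponding entry of $x^{(l)}$. The final plan thus has $Z+Q\le5k$ and meets all $k$ bounds.

Every vector $c\ge0$ is a nonnegative combination of the indicators of such a chain. So for every $c\ge0$, some provisional plan with $Z+Q\le5k$ has $c\cdot X'\le c\cdot Y$. The load vectors of these plans form a compact convex set. By the separation theorem, one of them satisfies $X'\le Y$. ∎

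### The base plan

Guess $Z^*_{\rm old}$ and $Q(\hat x)$, rounded up to multiples of ε. Compute a provisional plan $x^0$ of least cost subject to the following conditions:

- $Z_{\rm old}$ and $Q$ do not exceed these two guesses;
- $X(T)\le E_T$ for all $T$;
- only pairs with $d(p,j)+q_p\le5$ are used.

The integral plan $\hat x$ is feasible. Hence

$$Z(x^0)\le Z(\hat x),\qquad Z_{\rm old}(x^0)\le Z^*_{\rm old}+\varepsilon,\qquad Q(x^0)\le Q(\hat x)+\varepsilon. \tag{2.4}$$

For the analysis, decompose $x^*-x^0$ by (F1), regarding $o_i$ and $i$ as different plants. Designs of pool $i$ will be charged the specific investment $q_i$.

Only existing centres occur in cycles or in the interior of paths. No cycle has negative cost, since a small multiple of it would improve $x^0$. Discard the cycles.

A path belongs to *group* $i\ge1$ if it starts at $o_i$, and to group 0 if it starts at an existing centre. It has *class* $(i,m)$ if it belongs to group $i$ and ends at provisional plant $m$. We put $m=0$ when it ends at an existing centre.

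Let $M^*_{im}$ be the total amount in a class. Discard the classes with $M^*_{im}<\varepsilon/(n(k+1)^2)$. This removes an amount of at most $\varepsilon/n$, and one unit along a path changes cost and investment by at most $5n$. The remaining paths therefore have total cost change $\Delta_Z$ and investment change $\Delta_Q$ with

$$\Delta_Z\le Z^*-Z(x^0)+5\varepsilon,\qquad \Delta_Q\le Q(\hat x)-Q(x^0)+5\varepsilon. \tag{2.5}$$

Let $X_i^1$ be the combined load of $o_i$ and $i$ after these paths are applied to $x^0$. Then $\sum_i|X_i^1-X_i^*|\le2\varepsilon$.

Guess which classes remain. For each, guess a power of two $M_{im}$ with $M_{im}\le M^*_{im}<2M_{im}$. As $M^*_{im}\le n$, there are $O(\log n)$ values.

### Offers

**Definition 2.3.** A *terminal* τ has a *stock* $\beta_\tau>0$ and a *weight* $\omega_\tau$. It is one of the following:

- a pair $(m,j)$ with $m$ provisional, for which $\beta_\tau=x^0_{mj}$ and $\omega_\tau=d(m,j)$;
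- an existing centre $a$, for which $\beta_\tau=X_a^0$ and $\omega_\tau=q_a$.

**Definition 2.4.** A *shipment* $s$ of group $i$ to τ is a nonnegative flow ending at the plant of τ. Its value is written $\operatorname{val}(s)$. For $i\ge1$ it starts at a design $f\in F_i$. For $i=0$ it starts with nonnegative injections at existing centres. It may use:

- forward arcs $p\to j$, where $p$ is an existing centre or the design $f$;
- backward arcs $j\to a$, where $a$ is an existing centre and $x^0_{aj}>0$;
- the backward arc $j\to m$, if $\tau=(m,j)$.

Applying $s$ raises entries along forward arcs and lowers them along backward arcs. Only shipments of the remaining classes are allowed.

The *effect* $\Delta(s)$ is a vector. Two coordinates record the changes in cost and investment. There is one further coordinate for each class, equal to $\operatorname{val}(s)/M_{im}$ for the class of $s$ and to zero for the others.

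The *size* $|s|$ is the sum of four nonnegative terms: the cost of the flow on all arcs, both forward and backward; the investment added at its sources; the investment released at its end; and $\operatorname{val}(s)/M_{im}$. Size is linear in $s$, and $\|\Delta(s)\|_\infty\le|s|$.

By (2.2) and (2.4), the remaining paths have total size at most $G=10+2(k+1)^2$. Put $\delta=\varepsilon/((k+1)G)$.

**Definition 2.5.** An *offer* of group $i$ consists of a *light* shipment $s_\tau$ and a *heavy* shipment $s'_\tau$ for each terminal. If $i\ge1$, all start at the same design. We require:

1. $\delta|s_\tau|\le\omega_\tau\operatorname{val}(s_\tau)$ and $\omega_\tau\operatorname{val}(s'_\tau)\le\delta|s'_\tau|$, with $s_\tau=0$ when $\omega_\tau=0$;
2. $\operatorname{val}(s_\tau)\le\beta_\tau$, and the total backward flow on each arc $j\to a$ is at most $x^0_{aj}$;
3. the total injection at each existing centre $a$ is at most $u_a-X_a^0$;
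4. the total size is at most $G$.

For a fixed design, these are polynomially many linear constraints.

Label each remaining path light or heavy according to an inequality of condition 1 that it satisfies. Adding the paths by group and terminal gives the *true offers*. By (F1), they satisfy condition 2 even when summed over all groups.

**Definition 2.6.** The *profile* $v_i=(z_i,w_i,y_i,W_i)$ of an offer is

$$z_i(\tau)=\frac{\operatorname{val}(s_\tau)}{\beta_\tau},\quad w_i(\tau)=\frac{\Delta(s_\tau)}{\mu_\tau},\quad y_i(a,j)=\frac{\text{flow on }j\to a}{x^0_{aj}},\quad W_i=\sum_\tau\Delta(s'_\tau).$$

Here $\mu_\tau=\omega_\tau\beta_\tau$. We also put $\mu_{aj}=d(a,j)x^0_{aj}$, and omit the indices for which $\mu=0$.

Every profile satisfies

$$0\le z_i,y_i\le1,\qquad \|w_i(\tau)\|_\infty\le z_i(\tau)/\delta,\qquad \|W_i\|_\infty\le G. \tag{2.6}$$

Let $\mathcal K$ be the set of all tuples $v=(v_0,\dots,v_k)$ satisfying (2.6). Let $\mathcal C\subseteq\mathcal K$ be defined by the further pointwise conditions $\sum_iz_i\le1$ and $\sum_iy_i\le1$. The tuple $v^*$ of true profiles lies in $\mathcal C$.

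We use the inner product that gives weight $\mu_\tau$ to the coordinates at τ, weight $\mu_{aj}$ to those at $(a,j)$, and weight 1 to those of $W_i$. The essential fact is that

$$\sum_\tau\mu_\tau+\sum_{a,j}\mu_{aj}\le Z(x^0)+Q(x^0)\le5, \tag{2.7}$$

however many centres and users there are.

Fix a rational θ with $1-1/e-\varepsilon\le\theta\le1-1/e$.

**Lemma 2.3.** *Let a random set $K\subseteq\{0,\dots,k\}$ contain each $i$ independently with probability $\bar z_i$, where $\sum_i\bar z_i\le1$. There are numbers $\rho_i(K)\ge0$, for $i\in K$, such that $\sum_{i\in K}\rho_i(K)\le1$ for every $K$ and $\mathbb E[\rho_i(K)\mathbf 1_{i\in K}]=\theta\bar z_i$ for every $i$.*

*Proof.* Regard each set as a supplier, with supply equal to its probability, that may serve its own members. Give $i$ the requirement $\theta\bar z_i$. For every set $T$ of indices,

$$\Pr(K\cap T\ne\varnothing)\ge1-e^{-\bar z(T)}\ge\theta\,\bar z(T).$$

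The supply–demand theorem gives a feasible distribution. Divide it by the supplies, taking $\rho=0$ on sets of probability zero. ∎

Call any $\bar v\in\mathcal C$ an *estimate*. Given an estimate, apply Lemma 2.3 at each terminal to the numbers $\bar z_i(\tau)$.

For $v\in\mathcal K$, let $\kappa_i(\tau)\in[0,1]$ be the mean of $\rho_i(K\cup\{i\})$ when each $l\ne i$ belongs to $K$ independently with probability $z_l(\tau)$. The first property in Lemma 2.3 gives

$$\sum_i\kappa_i(\tau)z_i(\tau)\le1. \tag{2.8}$$

Define

$$L(v)=\sum_i\Big[\sum_\tau\mu_\tau w_i(\tau)+W_i\Big],\qquad \Phi(v)=\sum_i\Big[\sum_\tau\mu_\tau\kappa_i(\tau)w_i(\tau)+\theta W_i\Big],$$

$$\Psi(v)=\sum_{a,j}\mu_{aj}\Big[\sum_iy_i(a,j)-1+\prod_i\bigl(1-y_i(a,j)\bigr)\Big].$$

Thus $L$ is the total effect of the offers. The vector Φ is their effect when light shipments are multiplied by $\kappa_i(\tau)$ and heavy ones by θ. The number Ψ will bound the excess withdrawal from existing centres.

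At the estimate itself,

$$\Phi(\bar v)=\theta L(\bar v),\qquad \Psi(\bar v)\le Z_{\rm old}(x^0)/e. \tag{2.9}$$

For the first relation, $\kappa_i=\theta$ wherever $\bar z_i>0$, and $\bar w_i=0$ elsewhere. For the second, each bracket is at most $t-1+e^{-t}\le1/e$, where $t=\sum_i\bar y_i\le1$.

### Choosing the designs

**Theorem 2.1 (fundamental).** *On one of a number of branches bounded in terms of $k$ and ε, one finds an estimate, designs $f_i\in F_i$ with $u_{f_i}\ge X_i^*$, and offers of the groups $0,\dots,k$, that of group $i\ge1$ starting at $f_i$. Their profiles $v$ satisfy*

$$\|\Phi(v)-\theta L(v^*)\|_\infty\le\delta,\qquad \Psi(v)\le Z_{\rm old}(x^0)/e+\delta. \tag{2.10}$$

*Proof.* Each coordinate of $L$, Φ and Ψ is affine in $v_i$ when the other profiles are fixed. For Φ, this holds because $\kappa_i$ does not depend on $z_i$, while every other $\kappa_l$ is affine in $z_i$ with slope in $[-1,1]$.

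On $\mathcal K$, the gradients with respect to our inner product have entries of absolute value at most $k/\delta$. By (2.6) and (2.7), there is an integer $\Lambda=\Lambda(k,\varepsilon)$ that exceeds by at least 1 both the norms of these gradients and the diameter of $\mathcal K$. Put $\sigma=\delta/(4(k+1))$.

Start with $\bar v=0$. A *pass* treats the groups $i=0,\dots,k$ in order. At group $i$, compute the gradients in $v_i$ of all coordinates of $L,\Phi,\Psi$ at

$$(v_0,\dots,v_{i-1},\bar v_i,\dots,\bar v_k).$$

Round their entries to a grid depending only on $k$ and ε, with an error of norm at most $\sigma/\Lambda$. Call the rounded vectors *tests*. A profile $v_i$ *passes* if $|\langle\varphi,v_i-\bar v_i\rangle|\le\sigma$ for every test φ. Guess whether $v_i^*$ passes.

*If it passes*, use linear programming to find which designs of $F_i$ admit a passing offer. Take one of largest capacity as $f_i$, together with such an offer. Since $o_i$ qualifies, $u_{f_i}\ge u_{o_i}\ge X_i^*$. For group 0, take any passing offer.

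*If it fails*, guess a test and a sign for which $\langle\pm\varphi,v_i^*-\bar v_i\rangle>\sigma$. Add $\pm\sigma\varphi/\Lambda^2$ to $\bar v_i$, project $\bar v$ onto $\mathcal C$, and begin a new pass.

The addition lowers $\|v^*-\bar v\|^2$ by at least $2\sigma^2/\Lambda^2-\sigma^2/\Lambda^2$. The projection cannot raise it, because $\mathcal C$ is convex and contains $v^*$. So the correct branch completes a pass after at most $\Lambda^4/\sigma^2$ corrections. Branches with more corrections are abandoned.

In the completed pass, replacing $\bar v_i$ by $v_i$ changes each coordinate of Φ and Ψ by at most $2\sigma$, rounding included. Hence these coordinates differ at $v$ and $\bar v$ by at most $\delta/2$. The true profiles also passed, so $\|L(\bar v)-L(v^*)\|_\infty\le\delta/2$. Together with (2.9), this gives (2.10). ∎

The algorithm adds $\{f_1,\dots,f_k\}$ to its list. The designs have different colours, so they lie at different points.

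**Theorem 2.2.** *The designs of Theorem 2.1 admit a plan that respects all capacities, has investment at most $1+O(\varepsilon)$, and costs at most $(1+2/e)Z^*+O(\varepsilon)$.*

*Proof.* **Combining the offers.** Multiply each light shipment by $\kappa_i(\tau)$ and each heavy shipment by θ. By (2.10), the amount in class $(i,m)$ then lies between $(\theta-\delta)M^*_{im}$ and $(\theta+\delta)M^*_{im}$.

Multiply each class by a further factor in $[1-4\delta,1]$, so that its amount is exactly $(\theta-\delta)M^*_{im}$. The offers have total size at most $(k+1)G$, so this changes cost and investment by at most $4\varepsilon$.

Apply the resulting shipments to $x^0$, and call the array $\tilde x$. It may have negative entries, but each user's total is still one. Only group 0 loads existing centres, and all multipliers are at most one. By condition 3, no existing capacity is exceeded.

The combined load of $f_i$ and the provisional plant $i$ is

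$$X_i^0+(\theta-\delta)(X_i^1-X_i^0)\ge0. \tag{2.11}$$

By (2.4), (2.5) and (2.10), the cost and investment, counted with signs, satisfy

$$Z(\tilde x)\le(1-\theta)Z(x^0)+\theta Z^*+O(\varepsilon),\qquad Q(\tilde x)\le Q(\hat x)+O(\varepsilon). \tag{2.12}$$

**Bounding the negative parts.** Write $t^-=\max\{-t,0\}$. By (2.8), light shipments take at most the stock of each terminal. Any excess is due to heavy shipments, so condition 1 gives

$$\sum_{m,j}d(m,j)\,\tilde x_{mj}^-+\sum_aq_a\tilde X_a^-\le\delta(k+1)G=\varepsilon. \tag{2.13}$$

At an existing centre, $\tilde x_{aj}\ge x^0_{aj}\bigl(1-\sum_iy_i(a,j)\bigr)$. For numbers in $[0,1]$ we have $\prod_i(1-y_i)\ge\max\{0,1-\sum_iy_i\}$. Therefore

$$\sum_{a,j}d(a,j)\,\tilde x_{aj}^-\le\Psi(v)\le Z_{\rm old}(x^0)/e+\delta. \tag{2.14}$$

**Removing the negative entries.** Merge each provisional plant $i$ into $f_i$. This does not increase $\sum d(p,j)|\tilde x_{pj}|$.

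Read positive entries as flow from users to plants, and negative entries as flow in the opposite direction. Each user has net outflow one, and each plant has net inflow $\tilde X_p$. Decompose the flow into paths and cycles. Keep the paths that start at users, and replace each by a direct delivery from the plant where it ends.

We obtain nonnegative deliveries with loads at most $\max\{\tilde X_p,0\}$. By the triangle inequality, their cost is at most

$$\sum d\,|\tilde x|=Z(\tilde x)+2\sum d\,\tilde x^-,$$

where the sums refer to the array before merging. By (2.2), (2.4) and (2.12)–(2.14), this is at most

$$\frac1e\bigl(Z^*_{\rm old}+3Z^*_{\rm new}\bigr)+\Big(1-\frac1e\Big)\bigl(Z^*_{\rm old}+Z^*_{\rm new}\bigr)+\frac2eZ^*_{\rm old}+O(\varepsilon)=\Big(1+\frac2e\Big)Z^*+O(\varepsilon).$$

By (2.2), (2.12) and (2.13), the investment, construction charges included, is at most $1+O(\varepsilon)$.

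**Meeting the new capacities.** Both $X^0$ and $X^*$ satisfy all the bounds $E_T$. So does $X=X^0+(\theta-\delta)(X^*-X^0)$.

Take $x'$ from Lemma 2.2 for this $X$, with each $i$ replaced by $f_i$. Mix our deliveries with $x'$ in the proportions $1-\eta$ and $\eta$. Cost and investment rise by at most $5k\eta=5\varepsilon$. By (2.11), the loads of the $f_i$ now exceed the integers $X_i^*$ by at most $2\varepsilon$ in total.

Write the mixture as a convex combination by (F2), ignoring the new capacities for the moment. Its members respect the existing capacities, which are integers. Those that exceed some $X_i^*$ have total weight at most $2\varepsilon$. Remove them and renormalise.

Cost and investment grow by a factor of at most $1/(1-2\varepsilon)$. Every new load is now at most $X_i^*\le u_{f_i}$. ∎

*Proof of Theorem 1.1.* If the original reference cost is positive, it is at least $1/2$ after scaling. The additive errors are then relative errors, and Theorem 2.2 gives the guarantee.

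If it is zero, the plan just constructed costs $O(\varepsilon)$, while every integral plan of positive cost costs at least one. Such plans have weight $O(\varepsilon)$ in the last convex combination. Removing them too leaves a plan of cost zero and investment $1+O(\varepsilon)$.

The scale of the cost has polynomially many values. The remaining guesses together have at most $c\,(\ln(n|F|))^{c}$ values, for an integer $c=c(r,\varepsilon)$. Since $(\ln t)^c\le c!\,t$ for $t\ge1$, the number of branches has the required form.

Each branch solves at most $g'(r,\varepsilon)(N+B)^{O(1)}$ linear programmes, for some computable $g'$. Their encoding lengths obey a bound of the same form. Indeed, the tests lie on a fixed grid, and projection onto $\mathcal C$ splits into blocks whose descriptions depend only on $k$ and ε. Every entry of every estimate therefore has length bounded in terms of $k$ and ε. ∎

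## 3. NUMERICAL EXAMPLE

This example illustrates the role of Ψ. The data are left unscaled.

There are three users of requirement one, one existing centre $a$, and four designs at different points. All capacities equal one, $r=2$, and no investment is needed.

Roads of length one join $a$ to every user, $f_1$ and $f_2$ to user 1, $f_3$ to user 2, and $f_4$ to user 3. All four designs are also joined to a common junction by roads of length one.

Take the pools $\{f_1,f_3\}$ and $\{f_2,f_4\}$. For illustration, use the junction as both reference points, with radius one.

*Table 1. Unit costs*

| Plant | User 1 | User 2 | User 3 |
|---|---|---|---|
| $a$ | 1 | 1 | 1 |
| $f_1$, $f_2$ | 1 | 3 | 3 |
| $f_3$ | 3 | 1 | 3 |
| $f_4$ | 3 | 3 | 1 |
| provisional 1, 2 | 3 | 3 | 3 |

One optimum builds $f_3$ and $f_4$, with $Z^*_{\rm old}=1$ and $Z^*_{\rm new}=2$. A base plan gives user 1 to $a$, and users 2 and 3 to the provisional plants 1 and 2. It costs $1+3\cdot2=7$.

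The design $f_1$ can offer to take user 1 from $a$, so that $a$ takes user 2 from provisional plant 1. This saves 2 and uses the same terminal as the direct delivery from $f_3$. Likewise, $f_2$ can take user 1 from $a$, so that $a$ takes user 3. It too saves 2.

If both offers are applied in full, the signed cost is $7-2-2=3$, but the entry $x_{a1}$ equals $-1$. Removing that entry adds $2d(a,1)=2$. The result, 5, is the true least cost with $f_1$ and $f_2$. The terminals do not reveal this conflict, because it occurs at the existing centre.

The test derived from Ψ does reveal it. Once the offer of $f_1$ is accepted, $y_1(a,1)=1$, and the derivative of Ψ in $y_2(a,1)$ becomes 1. With an estimate equal to the true profiles, the offer of $f_2$ just described fails this test, while the direct offer of $f_4$ passes. The choice $\{f_1,f_4\}$ has the optimum cost 3.
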